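# Exact Load Limits for Input-to-State Stability of Lossless Grids with Synchronous Generators and Matching-Controlled Converters under DC-side Current Limitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study input-to-state stability (ISS) of lossless grids containing synchronous generators (SGs) and matching-controlled grid-forming converters (GFCs) with limited dc current. Samanta and Chaudhuri proved ISS for a two-state aggregate of such a grid, for load deviations below a bound set by the converter headroom. We keep a frequency for every bus and a first-order turbine for every SG, and determine exactly which compact convex sets of load deviations give ISS. The test compares two time averages along the network oscillations that leave all SGs at rest. When the power flows and the dc-link power balance are linearized and the saturation is retained, the test is necessary and sufficient for global ISS, and the gain is linear. If no such oscillation exists, every bounded load is allowed, which removes the earlier restriction. Applied to all oscillations, the test characterizes ISS that is uniform as the lines become stiff. For sinusoidal flows and the nonlinear dc link, the same tests characterize regional ISS estimates that are uniform as converter ratings and load deviations are scaled down together.

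## I. Introduction

A GFC fed by a renewable source can draw only a limited dc current. Simulations by Tayyebi et al. [2] showed that reaching this limit can collapse the dc voltage under droop-type controls, while matching control [3] continues to operate alongside SGs. Samanta and Chaudhuri [1] named these controls class-A and class-B, and analyzed both. Their main class-B result [1, Thm. III.5] and its multimachine corollary establish ISS with respect to the load.

That result leaves three gaps. All devices share one frequency and all turbines share one time constant. The dc capacitance and the nonlinearity of the dc-link power balance are neglected. Finally, the load deviation must stay below a bound set by the converter headroom, and the gain diverges at that bound. These gaps matter most for persistently oscillating loads, such as those considered in [4].

The follow-up paper [5] gives sufficient conditions for simplified multimachine models. Subotić and Groß [6] treat networks with dc-link dynamics in a linear model, and exhibit an oscillation that the damped machine does not see. Iraniparast and Groß [7] prove semi-global exponential stability of a power-limiting droop control for constant loads within the total converter capacity. The energy method of [8] addresses ac current limits. For general neutrally stable systems with saturated feedback, finite-gain estimates and ISS for small disturbances are known [9], [10]. We are not aware of a necessary and sufficient condition on time-varying loads for the present problem.

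The closest idea is due to Frederickson and Lazer [11]. For a single oscillator, they compare the range of a bounded damping term with the resonant part of a given forcing. We make a comparison of this kind using time-averaged support functions, which also describe the long-time reachable sets of linear oscillators [12].

This paper has two objectives: (1) to find the exact set of loads for which a given network is ISS, and (2) to find the exact set for which ISS is uniform as the lines become stiff, which is the regime that motivates aggregation. Both answers are global when the saturation is the only nonlinearity. For the fully nonlinear model they are regional and require sufficiently small converter ratings and load deviations. Class-A controls and ac current limits are not treated. Section III-C discusses the assumptions.

## II. Class-B GFCs in a Network: Reduced-Order Models

### A. Model of a Class-B GFC

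Following [1], the dc link obeys

$$
C_c\dot v_{dc}=-G_cv_{dc}+\operatorname{sat}\Big(G_cv_{dc}+\frac{P_c^*}{v_{dc}^*}+k_c(v_{dc}^*-v_{dc});\,i_{dc}^{\min},i_{dc}^{\max}\Big)-\frac{P_c}{v_{dc}}. \tag{1}
$$

Here $\operatorname{sat}(\cdot\,;a,b)$ is the projection onto $[a,b]$, $P_c$ is the ac power, a star marks a nominal value, $C_c,k_c>0$ and $G_c\ge0$. Matching control ties the frequency deviation $\omega$ to the voltage by $v_{dc}=v_{dc}^*(1+\varepsilon\omega)$, where $\varepsilon=1/\omega^*$. Put

$$
m=\varepsilon C_cv_{dc}^{*2},\qquad d=\varepsilon k_cv_{dc}^{*2},\qquad P_0=G_cv_{dc}^{*2},
$$

$$
h^+=v_{dc}^*i_{dc}^{\max}-P_0-P_c^*,\qquad h^-=P_c^*+P_0-v_{dc}^*i_{dc}^{\min}.
$$

We call $h^+$ the *headroom* and $r=h^++h^-=v_{dc}^*(i_{dc}^{\max}-i_{dc}^{\min})$ the *range*. We assume $h^\pm\ge0$ and $r>0$, so zero headroom is allowed. Multiplying (1) by $v_{dc}$ gives, without approximation,

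$$
m(1+\varepsilon\omega)\dot\omega=-\varphi^1(\omega)-(P_c-P_c^*),
$$

where $\varphi^1$ is the member $\mu=1$ of the family

$$
\varphi^\mu(\omega)=(1+\mu\varepsilon\omega)\operatorname{sat}\big(d\omega;\,-h^++\mu\varepsilon P_0\omega,\;h^-+\mu\varepsilon P_0\omega\big)-\mu\varepsilon P_c^*\omega. \tag{2}
$$

The member $\varphi(\omega):=\varphi^0(\omega)=\operatorname{sat}(d\omega;-h^+,h^-)$ is the saturated droop that [1] uses with $h^+=h^-$.

### B. Model of the Network

Consider a connected lossless network of $N$ buses with constant voltage magnitudes. Each bus carries an SG, some GFCs, or both. There is at least one GFC, and the set $\mathcal G$ of SG buses is nonempty.

The equations of units at the same bus are added. Thus $\varphi_i^\mu$, $h_i^\pm$ and $r_i$ are sums over the GFCs at bus $i$, and the inertia of the bus is $M_i(1+\varepsilon_i\omega_i)$ with $M_i>0$ and $0\le\varepsilon_i\le\varepsilon$. The SG at bus $j$ has turbine power deviation $p_j$, time constant $\tau_j>0$ and governor gain $k_j>0$. We set $p_i=0$ for $i\notin\mathcal G$. The input $w_i$ is the negative of the load deviation.

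Let $M=\operatorname{diag}(M_i)$, and let $\bar\omega=\sum M_i\omega_i/\sum M_i$ be the center-of-inertia frequency. Angle deviations are normalized by $\sum M_i\theta_i=0$. The deviation of the power leaving bus $i$ is

$$
F_i(\theta)=\sum_j b_{ij}\,\frac{\sin(\theta_{ij}^*+\theta_i-\theta_j)-\sin\theta_{ij}^*}{\cos\theta_{ij}^*}.
$$

The $b_{ij}=b_{ji}\ge0$ are the synchronizing coefficients, and the equilibrium angle differences satisfy $|\theta_{ij}^*|\le\theta_{\max}<\pi/2$ on every line. We have $F=\nabla U$ for a potential with $U(0)=0$. Let $L$ be the Laplacian with weights $b_{ij}$. Define $F^\nu(\theta)=F(\nu\theta)/\nu$ and $U^\nu(\theta)=U(\nu\theta)/\nu^2$, with the limits $F^0=L\theta$ and $U^0=\frac12\theta^TL\theta$.

For $\mu\in[0,1]$ and $\kappa\ge1$, the system $\Sigma(\mu,\kappa)$ has state $z=(\theta,\omega,p)$ and consists of

$$
\begin{aligned}
\dot\theta&=\kappa(\omega-\bar\omega\mathbf 1),\\
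M_i(1+\mu\varepsilon_i\omega_i)\dot\omega_i&=p_i-\kappa F_i^{\mu/\kappa}(\theta)+u_i,\\
\tau_j\dot p_j&=-p_j-k_j\omega_j,\qquad j\in\mathcal G,
\end{aligned} \tag{3}
$$

together with the feedback $u=w-\varphi^\mu(\omega)$. The parameters have the following meaning.

- $\Sigma(1,1)$ is the nonlinear model just described.
- Multiply $P_c^*$, $G_c$, the current limits and the load deviations by $\mu>0$, and multiply every $b_{ij}$ by $\kappa^2$. The resulting nonlinear model is $\Sigma(\mu,\kappa)$, with physical deviations $(\mu\theta/\kappa,\mu\omega,\mu p)$.
- $\Sigma(0,\kappa)$ has linear flows and a linearized dc-link power balance, and retains the saturation. For $N=1$ and symmetric limits it is the aggregated model of [1].

The equilibrium angles may vary with $\mu$ and $\kappa$, since our constants depend on them only through $\theta_{\max}$.

We write $|\cdot|$ for the Euclidean norm and define

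$$
\|z\|^2=\theta^TL\theta+\omega^TM\omega+\sum_{j\in\mathcal G}\frac{\tau_jp_j^2}{k_j},\qquad q(z)=\sum_{j\in\mathcal G}\frac{p_j^2}{k_j}.
$$

The inner product of this norm is $\langle\cdot,\cdot\rangle$. The classical transient energy, adapted to (3), is

$$
E=U^{\mu/\kappa}(\theta)+\sum_iM_i\Big(\frac{\omega_i^2}{2}+\frac{\mu\varepsilon_i\omega_i^3}{3}\Big)+\sum_{j\in\mathcal G}\frac{\tau_jp_j^2}{2k_j}.
$$

Since $\sum_iF_i=0$, differentiation along (3) gives

$$
\dot E=-q(z)+\omega^Tu. \tag{4}
$$

Throughout, $C$ and $c$ denote positive constants independent of $\mu$, $\kappa$ and the particular solution. By Taylor's formula and (2), there is $\rho_0>0$ such that $\mu\|z\|\le\rho_0$ implies

$$
\begin{gathered}
\mu\varepsilon|\omega_i|\le\tfrac12,\qquad |\varphi^\mu(\omega)-\varphi(\omega)|\le C\mu|\omega|,\qquad |F^{\mu/\kappa}(\theta)-L\theta|\le C\mu\|z\|^2,\\
\big|2E-\|z\|^2\big|\le C\mu\|z\|^3,\qquad 0.9\|z\|\le\sqrt{2E}\le1.1\|z\|.
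\end{gathered} \tag{5}
$$

For a compact set $X$, let $\sigma_X(x)=\max_{y\in X}x^Ty$. The map $\varphi$ takes values in the box $S=\prod_i[-h_i^+,h_i^-]$. If $\bar d$ is the largest total droop at a bus, then

$$
\begin{gathered}
|\varphi(\omega)|\le C\sigma_S(\omega),\qquad |\varphi(\omega)|^2\le\bar d\,\omega^T\varphi(\omega),\\
\omega^T\varphi(\omega)\ge\sigma_S(\omega)-C,\qquad \omega^T\varphi(\omega)\ge\frac{c\,\sigma_S(\omega)^2}{1+|\omega|}.
\end{gathered} \tag{6}
$$

The second inequality holds because $\varphi_i$ lies between $0$ and $\bar d\omega_i$. For one GFC and $\omega\ge0$, the others follow from $\varphi=\min\{d\omega,h^-\}$ and $\sigma_S=h^-\omega$, including when $h^-=0$. The case $\omega\le0$ is symmetric, and summation over the GFCs gives (6).

### C. Discussion on What Aggregation Omits

Let $Jz=(\omega-\bar\omega\mathbf 1,-M^{-1}L\theta,0)$ and $\mathcal O=\{z:\bar\omega=0,\ p=0\}$. The flow $e^{Jt}$ preserves $\mathcal O$ and the norm. We call its trajectories in $\mathcal O$ *oscillations*. Their frequency components are the finite sums

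$$
\omega(t)=\sum_{\lambda>0}\big(x_\lambda\cos\sqrt\lambda t+y_\lambda\sin\sqrt\lambda t\big),\qquad x_\lambda,y_\lambda\in\ker(L-\lambda M).
$$

An oscillation is *hidden* if $\omega_j\equiv0$ for every $j\in\mathcal G$. The hidden oscillations form an invariant subspace $\mathcal H\subseteq\mathcal O$. This subspace is nonzero exactly when there is a *hidden mode*, that is, an eigenvector of $M^{-1}L$ that vanishes on $\mathcal G$. The aggregated model has $\mathcal O=\{0\}$.

Let $W\subset\mathbb R^N$ be compact and convex with $0\in W$. A *load in $W$* is a measurable function $w:[0,\infty)\to W$. Write $\operatorname{av}f=\lim_{T\to\infty}\frac1T\int_0^Tf\,dt$, which exists for almost periodic $f$.

**Definition.** Let $\mathcal X$ be $\mathcal H$ or $\mathcal O$. The set $W$ is *$\mathcal X$-admissible* if every nonzero oscillation in $\mathcal X$ satisfies

$$
\operatorname{av}\sigma_W(\omega)<\sum_{i=1}^N\frac{r_i}{2}\operatorname{av}|\omega_i|. \tag{7}
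$$

Put $g=\sigma_S-\sigma_W$. This function is Lipschitz and positively homogeneous, and $g\le\sigma_S$. When $g$ or $\sigma_S$ is applied to a state, it acts on the frequency component. Since $\operatorname{av}\omega=0$, the right side of (7) equals $\operatorname{av}\sigma_S(\omega)$, so (7) says $\operatorname{av}g>0$. In words, the converters must be able to remove energy from the oscillation faster than the load can supply it. The current limits enter only through the ranges $r_i$, and the headroom plays no separate role.

Let $\operatorname{wid}_W(x)=\sigma_W(x)+\sigma_W(-x)$. For a single mode $\omega(t)=x\cos(\sqrt\lambda t+\phi)$, direct integration gives

$$
\operatorname{av}g=\frac1\pi\Big(\sum_ir_i|x_i|-\operatorname{wid}_W(x)\Big). \tag{8}
$$

## III. Stability Analysis under DC-side Current Limits

We prove (1) that admissibility is equivalent to ISS, both for a given network and in the stiff limit, (2) that ISS for all bounded loads is equivalent to the absence of hidden modes, and (3) a test that requires no knowledge of the network.

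### A. Necessary and Sufficient Conditions for ISS

For $\mu=0$ and $\kappa=1$, write (3) as $\dot z=Az+Bu$.

**Lemma III.1.** *If a solution of $\dot z=Az$ has $p=0$ on an interval $[0,T]$ with $T>0$, then it is a hidden oscillation.*

*Proof.* By analyticity, $p\equiv0$. The governor equations then give $\omega_j\equiv0$ on $\mathcal G$, and summing the swing equations shows that $\bar\omega$ is constant. For $j\in\mathcal G$ we have $\dot\theta_j=-\bar\omega$, while $z$ is bounded by (4). Hence $\bar\omega=0$, so $z\in\mathcal O$ and $\dot z=Jz$. ∎

The second part of the next lemma is a continuous-time form of a lemma of Peres [13]. It settles the case of equality in (7).

**Lemma III.2.** *If $W$ is $\mathcal X$-admissible, there is $T>0$ such that $\int_0^Tg\,dt\ge1$ along every oscillation of unit norm in $\mathcal X$. Otherwise, some oscillation of unit norm in $\mathcal X$ satisfies $\int_0^tg\le0$ for all $t\ge0$.*

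*Proof.* Consider the property that every unit oscillation in $\mathcal X$ has some $t>0$ with $\int_0^tg>0$. Admissibility implies this property, and its negation is the second conclusion. It therefore suffices to show that the property implies both admissibility and the first conclusion.

This is trivial if $\mathcal X=\{0\}$. Otherwise, compactness of the unit sphere of $\mathcal X$ gives times $0<t_1\le\dots\le t_n$ and $c>0$ such that every unit oscillation has $\int_0^{t_i}g\ge c$ for some $i$. The sphere is invariant, so such intervals can be concatenated. For every $T>0$ we obtain

$$
\int_0^Tg\,dt\ge c\,(T/t_n-1)-t_n\max_{\|z\|=1}|g(z)|.
$$

Both claims follow by taking $T$ large. ∎

We next transfer this bound to the nonlinear equations and to arbitrary initial directions.

**Lemma III.3.** *Assume that either (i) $W$ is $\mathcal H$-admissible and $\kappa=1$, or (ii) $W$ is $\mathcal O$-admissible and $\kappa\ge\kappa_0$, with $\kappa_0$ sufficiently large. There are $T,K,\delta,\alpha>0$, independent of $\kappa$, with the following property. Let $\zeta$ solve (3) on $[0,T]$, with a parameter $\nu\in[0,\alpha]$ in place of $\mu$ and any input satisfying $\int_0^T|u|\,dt\le\alpha$. If $\|\zeta(0)\|=1$ and $\|\zeta(t)\|\le2$ on $[0,T]$, then*

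$$
\int_0^T\big(Kq(\zeta)+g(\zeta)\big)\,dt\ge\delta. \tag{9}
$$

*Proof.* Take $T$ from Lemma III.2 and suppose that the claim fails. Then there are solutions $\zeta_n$ satisfying the two norm conditions and

$$
\nu_n\le\frac1n,\qquad \int_0^T|u_n|\le\frac1n,\qquad \int_0^T\big(nq(\zeta_n)+g(\zeta_n)\big)<\frac1n,
$$

with $\kappa_n=1$ in case (i) and $\kappa_n\ge n$ in case (ii). Since $g(\zeta_n)$ is bounded,

$$
\int_0^Tq(\zeta_n)\to0,\qquad \limsup_n\int_0^Tg(\zeta_n)\le0. \tag{10}
$$

*Case (i).* By (5), $\dot\zeta_n-A\zeta_n\to0$ in $L^1$. A subsequence therefore converges uniformly to $e^{At}\xi$ with $\|\xi\|=1$. By (10) the limit has $p=0$, so it is a hidden oscillation by Lemma III.1. Its integral of $g$ is at least $1$, contradicting (10).

*Case (ii).* We first establish three limits, each uniform on $[0,T]$. The index $n$ is omitted on components of $\zeta_n$.

First, $\|\zeta_n(t)\|\to1$ by (4), (5) and (10).

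Second, $p\to0$. Indeed, $p\to0$ in $L^2$, and the governor equations bound $\dot p$ independently of $n$.

Third, $\bar\omega\to0$. Summing the swing equations gives

$$
\frac{d}{dt}\sum_iM_i\big(\omega_i+\tfrac12\nu_n\varepsilon_i\omega_i^2\big)=\sum_i(p_i+u_{n,i}),
$$

so $\bar\omega(t)-\bar\omega(0)\to0$ uniformly. For any $j\in\mathcal G$, the angle and governor equations give

$$
\int_0^T\bar\omega\,dt=-\frac1{k_j}\Big(\tau_j[p_j]_0^T+\int_0^Tp_j\,dt\Big)-\frac{[\theta_j]_0^T}{\kappa_n}\to0,
$$

which proves the third limit.

If $\mathcal O=\{0\}$, these limits are already contradictory. Otherwise, the distance from $\zeta_n(t)$ to the unit sphere of $\mathcal O$ tends to zero uniformly in $t$.

Divide $[0,T]$ into $\lfloor\kappa_n\rfloor$ intervals of length $T/\kappa_n$ and a shorter remainder. In the fast time $\tilde t=\kappa_nt$, each full interval has length $T$, and (5) yields

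$$
\Big\|\frac{d\zeta_n}{d\tilde t}-J\zeta_n\Big\|\le C\Big(\nu_n+\frac{1+|u_n|}{\kappa_n}\Big).
$$

The $\tilde t$-integral of the right side over any one interval is at most $C(T\nu_n+T/\kappa_n+1/n)$. By Gronwall's inequality, on each interval $\zeta_n$ stays within $o(1)$ of some unit oscillation, uniformly over the intervals. By Lemma III.2, each interval contributes at least $(1-o(1))/\kappa_n$ to $\int_0^Tg(\zeta_n)\,dt$. The remainder contributes $o(1)$. Thus $\liminf_n\int_0^Tg(\zeta_n)\ge1$, again contradicting (10). ∎

A system is *ISS for loads in $W$* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that

$$
\|z(t)\|\le\beta(\|z(0)\|,t)+\gamma(\|w\|_\infty),\qquad t\ge0,
$$

for every initial state and every load in $W$. The following is our main result.

**Theorem III.4.** *Let $W$ be compact and convex with $0\in W$.*

**1) Given network.** *For $\kappa=1$, the following are equivalent.*

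*(a) $W$ is $\mathcal H$-admissible.*

*(b) $\Sigma(0,\kappa)$ is ISS for loads in $W$.*

*(c) There are $C,a,\Gamma,\rho,\mu_0>0$ such that, for all $\mu\in(0,\mu_0]$, all loads in $W$ and all initial states with $\mu\|z(0)\|\le\rho$, the solution of $\Sigma(\mu,\kappa)$ exists for all $t\ge0$, keeps each dc voltage in $[\frac12v_{dc}^*,\frac32v_{dc}^*]$, and satisfies*

$$
\|z(t)\|\le C\|z(0)\|\exp\Big(-\frac{at}{1+\|z(0)\|}\Big)+\Gamma\|w\|_\infty. \tag{11}
$$

**2) Stiff limit.** *The equivalence remains true if $\mathcal H$ is replaced by $\mathcal O$ in (a), and (b) and (c) are required for all sufficiently large $\kappa$, with $\beta$, $\gamma$ and all constants independent of $\kappa$.*

*In both parts, under (a), the estimate (11) also holds at $\mu=0$ for every initial state.*

*Proof.* **(a) implies (c).** We allow $\mu=0$ throughout, which also proves the last assertion. Take $T,K,\delta,\alpha$ from Lemma III.3 and put $V=\sqrt{2E}$. The constants $R$ and $\rho$ will be fixed in Step 2, $\Gamma_1$ in Step 3, and $\mu_0$ last.

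*Step 1: growth over one period of length $T$.* While $\mu\|z\|\le\rho_0$, (4) and (5) give

$$
\dot E\le-q(z)-\omega^T\varphi(\omega)+\omega^Tw+C\mu\|z\|^2. \tag{12}
$$

Hence $\dot E\le C\mu E+C\sqrt E\,|w|$, and comparison gives $V(t)\le e^{C\mu t}(V(0)+Ct\|w\|_\infty)$. For small $\mu_0$ it follows that

$$
\|z(t)\|\le\tfrac32\|z(0)\|+C_1\|w\|_\infty,\qquad 0\le t\le T.
$$

Require $\Gamma_1\ge2C_1$ and $\rho\le\min\{\rho_0/3,\alpha\}$. Put $s=\|z(0)\|$ and $s_0=\Gamma_1\|w\|_\infty$. If $\mu\max\{s,s_0\}\le\rho$, the solution cannot reach the boundary $\mu\|z\|=\rho_0$. It therefore exists on $[0,T]$, and

$$
\|z(t)\|\le2\max\{s,s_0\},\qquad 0\le t\le T. \tag{13}
$$

In Steps 2 and 3, assume $s>s_0$ and $\mu s\le\rho$. The function $\zeta=z/s$ solves (3) with parameter $\nu=\mu s\le\alpha$ and input $\hat u=(w-\varphi^\mu(\omega))/s$. Also, $\|\zeta(0)\|=1$ and $\|\zeta\|\le2$ on $[0,T]$.

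*Step 2: large states.* Let $s\ge R\ge\max\{K,1\}$, so that $\mu\le\rho$. Since $W$ and $S$ are bounded, (5) gives $|\hat u|\le C(1/R+\rho)$. By (12) and the third inequality in (6),

$$
\frac{\dot E}{s}\le-s\,q(\zeta)-g(\zeta)+C\Big(\frac1s+\mu s\Big)\le-Kq(\zeta)-g(\zeta)+C\Big(\frac1R+\rho\Big).
$$

Fix $R$ large and $\rho$ small enough that $\int_0^T|\hat u|\le\alpha$ and the last term integrates to at most $\delta/2$. Then (9) yields

$$
E(T)\le E(0)-\delta s/2. \tag{14}
$$

*Step 3: small states.* Let $s\le R$, and put

$$
I=\int_0^T\big(q(\zeta)+\sigma_S(\zeta)^2\big)\,dt,\qquad \chi=\frac1{\Gamma_1}+\mu_0.
$$

By (5), the first inequality in (6) and $s>s_0$, we have $|\hat u|\le C(\sigma_S(\zeta)+\chi)$. Thus $\int_0^T|\hat u|\le C_2(\sqrt I+\chi)$. Require $C_2\chi\le\alpha/2$.

If $\int_0^T|\hat u|>\alpha$, then $\sqrt I\ge\alpha/(2C_2)$. Otherwise (9) applies, and $g\le\sigma_S$ gives $\delta\le KI+\sqrt{TI}$. In either case $I\ge c_1$, where $c_1>0$ does not depend on $\chi$.

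Since $|\omega|\le CR$, (12) and the last inequality in (6) give

$$
E(T)-E(0)\le s^2(-c_2I+C\chi),
$$

where $c_2>0$ depends on $R$ but not on $\chi$. Take $\Gamma_1$ large and $\mu_0$ small enough that $C\chi\le c_1c_2/2$. Then

$$
E(T)\le E(0)-c_1c_2s^2/2. \tag{15}
$$

Together, (14) and (15) give $E(T)\le E(0)-cs^2/(1+s)$ whenever $s>s_0$ and $\mu s\le\rho$. By (5), there is $c_3>0$ such that, under these conditions,

$$
V(T)\le V(0)\exp\Big(-\frac{c_3}{1+V(0)}\Big). \tag{16}
$$

*Step 4: iteration.* Decrease $\mu_0$ so that $\mu_0\Gamma_1\max_{w\in W}|w|\le\rho/4$, and assume $\mu\|z(0)\|\le\rho/2$. Put $V_n=V(nT)$. We claim that the solution exists and satisfies $\mu\|z\|\le\rho_0$ up to time $nT$, and that

$$
V_n\le\max\{V_0e^{-c_3n/(1+V_0)},\,3s_0\}. \tag{17}
$$

This is clear for $n=0$. If it holds for $n$, then (5) gives $\mu\max\{\|z(nT)\|,s_0\}\le\rho$, so Step 1 applies on the next interval. There are three cases.

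- If $\|z(nT)\|\le s_0$, then (13) gives $V_{n+1}\le2.2s_0$.
- If $\|z(nT)\|>s_0$ and $V_n\le3s_0$, then (16) gives $V_{n+1}\le3s_0$.
- Otherwise $V_n\le V_0e^{-c_3n/(1+V_0)}\le V_0$, and (16) gives $V_{n+1}\le V_0e^{-c_3(n+1)/(1+V_0)}$.

This proves the claim. Combining (17) with (5) and (13) gives (11) with $\Gamma=7\Gamma_1$. The voltage bound is the first inequality in (5). Renaming $\rho/2$ as $\rho$ proves (c).

**(c) implies (b).** Fix $\kappa$, the load and the initial state, and let $\mu\to0$. The condition $\mu\|z(0)\|\le\rho$ eventually holds. By (5) and Gronwall's inequality, the solutions converge on bounded time intervals to the solution of $\Sigma(0,\kappa)$. That solution therefore satisfies (11), which is an ISS estimate.

**(b) implies (a).** Suppose that $W$ is not admissible. By Lemma III.2, the relevant subspace contains a unit oscillation $\eta=(\hat\theta,\hat\omega,0)$ with $\int_0^tg(\hat\omega)\le0$ for all $t\ge0$. Let $w(t)$ be the point of least norm in $W$ that maximizes $\hat\omega(\kappa t)^Tw$. This defines a measurable load.

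Along $\Sigma(0,\kappa)$, the terms containing $L$ cancel in the derivative of $\langle z(t),\eta(\kappa t)\rangle$. Since $\varphi(\omega)\in S$,

$$
\frac d{dt}\langle z(t),\eta(\kappa t)\rangle=\big(p+w-\varphi(\omega)\big)^T\hat\omega(\kappa t)\ge p^T\hat\omega(\kappa t)-g(\hat\omega(\kappa t)).
$$

Consequently,

$$
\|z(t)\|\ge\langle z(0),\eta(0)\rangle-\frac1\kappa\int_0^{\kappa t}g(\hat\omega(t'))\,dt'+\int_0^tp(t')^T\hat\omega(\kappa t')\,dt'. \tag{18}
$$

Take $z(0)=s\eta(0)$ with $s>0$. In part 1, $\hat\omega$ vanishes on $\mathcal G$, so the last integral is zero and $\|z(t)\|\ge s$ for all $t$.

In part 2, fix $s$ and $t$. By (4), $\|z(t')\|\le s+Ct'$, so $p$ and $\dot p$ are bounded on $[0,t]$ independently of $\kappa$. Since $\hat\omega(\kappa t')=\kappa^{-1}\frac d{dt'}\hat\theta(\kappa t')$, integration by parts shows that the last integral is $O(1/\kappa)$. Hence $\liminf_{\kappa\to\infty}\|z(t)\|\ge s$.

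In either part, (b) would give $s\le\beta(s,t)+\gamma(\max_{w\in W}|w|)$ for all $s$ and $t$. This is false when $s$ is large and $t\to\infty$. ∎

*Remark.* The proof of necessity uses only $\varphi(\omega)\in S$. At $\mu=0$, no other control of the dc sources within the same limits can therefore give ISS for an inadmissible set, even if it is centralized and knows the load in advance. In this sense the saturated droop is optimal.

*Remark.* In physical variables, the ball of initial states in (c) is fixed while the converter ranges are of order $\mu$. Thus (c) covers deep saturation. At the upper current limit, $\varphi^\mu$ has slope $-\mu\varepsilon[v_{dc}^*i_{dc}^{\max}-2P_0(1+\mu\varepsilon\omega)]$, which is negative when losses are small. The aggregated model omits this negative damping, and (c) includes it.

### B. Unrestricted Loads and Network-Independent Conditions

**Theorem III.5.** *$\Sigma(0,1)$ is ISS for all bounded measurable loads if and only if there is no hidden mode. In that case there are $C,a>0$ such that*

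$$
\|z(t)\|\le Ce^{-at}\|z(0)\|+C\int_0^te^{-a(t-t')}|w(t')|\,dt'. \tag{19}
$$

*In particular, the system is then finite-gain $\mathcal L_p$ stable for every $p\in[1,\infty]$.*

*Proof.* If there is a hidden mode, (8) shows that a large ball $W$ is not $\mathcal H$-admissible, and Theorem III.4 excludes ISS.

If there is none, $A$ is Hurwitz by (4), Lemma III.1 and LaSalle's invariance principle [14]. A standard Lyapunov argument then applies. Choose a self-adjoint positive definite $Q$ with $\langle Qz,Az\rangle=-\|z\|^2$, and put

$$
a_0=\frac{2}{\bar d\,\|QB\|^2},\qquad Y=\tfrac12\|z\|^2+\tfrac12a_0\langle z,Qz\rangle.
$$

Then

$$
\dot Y\le-\omega^T\varphi+\omega^Tw-a_0\|z\|^2+a_0\|QB\|\,\|z\|\,(|\varphi|+|w|).
$$

Young's inequality and the second inequality in (6) give

$$
a_0\|QB\|\,\|z\|\,|\varphi|\le\tfrac12a_0\|z\|^2+|\varphi|^2/\bar d\le\tfrac12a_0\|z\|^2+\omega^T\varphi.
$$

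Thus $\dot Y\le-\frac12a_0\|z\|^2+C\|z\||w|$. Since $Y$ is a positive definite quadratic form, comparison for $\sqrt Y$ gives (19). The $\mathcal L_p$ bounds follow from Young's convolution inequality. ∎

**Corollary III.5.1.** *If at most one bus has no SG, then $\Sigma(0,1)$ satisfies (19) for every bounded load. In particular, both aggregated class-B models of [1] are ISS with exponential decay and linear gain, without any restriction on the size of the load.*

*Proof.* A hidden mode $x$ is not constant, so its eigenvalue $\lambda$ is positive. From $\mathbf 1^TLx=0$ we get $\sum M_ix_i=0$. Hence $x$ is nonzero at two or more buses outside $\mathcal G$. The aggregated models are the case $N=1$. ∎

We now fix the devices and let the network be arbitrary. Let $e_i$ denote the coordinate vectors.

**Theorem III.6.** *Suppose that $W$ is symmetric about some point. Then $W$ is $\mathcal H$-admissible for every connected network on the given buses if and only if*

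$$
\operatorname{wid}_W\Big(\frac{e_i}{M_i}-\frac{e_j}{M_j}\Big)<\frac{r_i}{M_i}+\frac{r_j}{M_j}\qquad\text{for all distinct } i,j\notin\mathcal G. \tag{20}
$$

*Proof.* Write $x^{ij}=e_i/M_i-e_j/M_j$. For necessity we use a star, as in [6, Example 1]. Join every other bus $l$ to one fixed SG bus by a line of weight $M_l$. For distinct $i,j\notin\mathcal G$ we then have $Lx^{ij}=Mx^{ij}$, so $x^{ij}$ is a hidden mode. Formula (8) gives (20).

For sufficiency, let $x\ne0$ vanish on $\mathcal G$ and satisfy $\sum M_ix_i=0$. For $x_i>0>x_j$, put

$$
t_{ij}=\frac{M_ix_i\,M_j|x_j|}{\sum_{x_l>0}M_lx_l}>0.
$$

Then $x=\sum t_{ij}x^{ij}$. Sublinearity of the width and (20) give

$$
\operatorname{wid}_W(x)<\sum t_{ij}\Big(\frac{r_i}{M_i}+\frac{r_j}{M_j}\Big)=\sum_ir_i|x_i|.
$$

This applies to every nonzero value $\omega(t)$ of a hidden oscillation.

If $w_0$ is the center of $W$, then $\sigma_W(x)=w_0^Tx+\frac12\operatorname{wid}_W(x)$. Since $\operatorname{av}\omega=0$,

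$$
\operatorname{av}g=\tfrac12\operatorname{av}\Big(\sum_ir_i|\omega_i|-\operatorname{wid}_W(\omega)\Big).
$$

Along a nonzero hidden oscillation, the function on the right is almost periodic, nonnegative and not identically zero. Its average is therefore positive. ∎

*Remark.* If $W$ is a box with side lengths $\Delta_i$, then (20) reads $(r_i-\Delta_i)/M_i+(r_j-\Delta_j)/M_j>0$. It suffices that the peak-to-peak load at each bus without an SG be smaller than the converter range there. The side lengths at SG buses are unrestricted. The constants in (11) may still depend on the network.

### C. Remarks on Assumptions

1. *Size of $\mu_0$:* The constants $\mu_0$, $\rho$ and $\kappa_0$ come from compactness, and we give no numerical values. The theorem does not assert that a particular nonlinear plant has $\mu_0=1$. The statements for $\mu=0$ need no such smallness assumption.

2. *Network model:* Losses, line dynamics and voltage dynamics are neglected, as in [1]. At $\mu=0$, buses that carry only a load can be removed by Kron reduction, which replaces $W$ by a linear image.

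3. *SG model:* As in [1], the SGs have unlimited reserve and are damped only through their governors. Necessity in the stiff limit relies on the absence of direct damping.

4. *Speed of the load:* The load may vary arbitrarily fast within $W$. In the stiff limit, the worst-case load oscillates at a rate proportional to $\kappa$. Larger amplitudes may be tolerable for loads of limited bandwidth.

## IV. Results and Discussion

We evaluate the conditions in closed form for two systems, taking $\mu=0$.

**The 2-bus system of [1].** Let bus 1 carry the GFC and bus 2 the SG. By Corollary III.5.1, the system is ISS for all bounded loads at every fixed line strength, without assuming equal frequencies. Its only oscillatory mode is $x=(1/M_1,-1/M_2)$. By (8) and Theorem III.4, ISS is uniform in the stiff limit exactly when

$$
\max_{w\in W}\Big(w_1-\frac{M_1}{M_2}w_2\Big)-\min_{w\in W}\Big(w_1-\frac{M_1}{M_2}w_2\Big)<r_1. \tag{21}
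$$

With symmetric limits $h^+=h^-$, $w_2=0$ and $|w_1|\le\bar w$, condition (21) becomes $\bar w<h^+$. This is the restriction of [1]. It is unnecessary for the aggregated model, but for this load location it is exactly the condition for uniform ISS of the 2-bus model. For a load at the SG bus, the bound is larger by the factor $M_2/M_1$.

Using the actual current limits enlarges the bound further. The data of [1] are $v_{dc}^*=2.44$ kV, $i_{dc}^{\max}=75$ A and $h^+=28$ kW, so the earlier restriction allows a peak-to-peak swing below 56 kW. For a unidirectional source with $i_{dc}^{\min}=0$, condition (21) allows any swing below 183 kW at the converter bus.

**Two identical GFCs and one SG.** Connect two identical GFCs of range $r$ to an SG bus by identical lines. The only hidden mode, up to scale, is $x=e_1-e_2$. By (8), ISS holds exactly when $w_1-w_2$ ranges over an interval of length less than $2r$.

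Let $\lambda$ be the eigenvalue of this mode, and take $w_1=-w_2=\bar w\operatorname{sign}(\cos\sqrt\lambda t)$ and $w_3=0$, with $\bar w>r/2$. Then $\operatorname{av}g<0$, and (18) shows that $\|z(t)\|$ grows at least linearly from every initial state. The total load deviation is identically zero, so the aggregated model predicts convergence to equilibrium. A bound on the total load therefore cannot by itself guarantee ISS of the network.

A small asymmetry can remove the hidden mode, and Theorem III.5 then gives ISS. For this load, however, no ISS estimate can hold uniformly as the asymmetry tends to zero, because it would pass to the limit by continuous dependence.

## V. Conclusion

For lossless networks of SGs and dc-current-limited class-B GFCs, condition (7) determines exactly which compact convex load sets give global ISS when the saturation is the only nonlinearity. It is tested on the hidden oscillations for a given network, and on all oscillations in the stiff limit. The condition depends on the ranges of the converters and allows zero headroom. The same tests characterize regional estimates for the nonlinear model that are uniform as ratings and load deviations are scaled down. Explicit constants for that model, and the inclusion of ac current limits, remain open.
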